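\documentclass{article}
\usepackage{bm}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newcommand{\xC}{\bm C}
\newcommand{\xr}{\bm r}
\newcommand{\xz}{\bm z}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\LP}{\mathrm{LP}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asum}{Assumption}
\newtheorem{defi}{Definition}

\begin{document}
\title{A $(1+\sqrt2+\epsilon)$-approximation list scheduling algorithm for single-machine scheduling with a non-renewable resource, precedence constraints, and weights proportional to consumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper adds precedence constraints to the problem of minimizing total weighted completion time on a single machine with one non-renewable resource. We treat the case where the weights are proportional to the resource requirements. Hashimoto and Mizuno gave a 3-approximation algorithm for this case without precedence constraints. For every fixed $\epsilon>0$, we give a polynomial-time $(1+\sqrt2+\epsilon)$-approximation algorithm that allows arbitrary precedence constraints. Under the Bansal--Khot variant of the Unique Games Conjecture, it is NP-hard to achieve any constant ratio below $1+\sqrt2$, even with unit weights and two supply times. Under the same hypothesis, it is NP-hard to achieve any constant ratio if the weights need not be proportional.
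\end{abstract}

\section{Introduction}
This paper asks how well the single-machine scheduling problem with a non-renewable resource (NR-SSP) can be approximated when the jobs are subject to precedence constraints. We start from the model of \citet{hm22}, in which the weight of a job is proportional to the amount of resource that it consumes. In this model a unit of resource buys the same weight whichever job receives it. We show that this property makes precedence constraints manageable, and that the ratio $1+\sqrt2\approx2.414$ can be approached in polynomial time. We also prove a matching lower bound, under the hypothesis that yields the lower bound 2 when there is no resource.

An instance has jobs $N=\{1,2,\dots,n\}$ and a partial order $\prec$ on $N$. Job $j$ has a processing time $p_j>0$, a weight $w_j>0$, and a resource requirement $a_j>0$. Amounts $b_1,\dots,b_q>0$ of the resource arrive at times $0\le u_1<\dots<u_q$, and $b(t)=\sum_{i:u_i\le t}b_i$ is the supply up to time $t$. From time 0 on, the machine processes the jobs one at a time without preemption. If $i\prec j$, then $j$ cannot start until $i$ is completed. A job takes its whole requirement when it starts, so the completion times $C_j$ must satisfy
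\begin{equation}\label{eq:balance}
 \sum_{j:C_j-p_j\le t}a_j\le b(t)\quad\mbox{for any } t\ge0.
\end{equation}
The objective is to minimize $\sum_j w_jC_j$. Proportional weights can be scaled so that $w_j=a_j$. In the notation of \citet{graham}, our problem is then $1|nr=1,prec,a_j=w_j|\sum w_jC_j$, where $nr$ is the number of non-renewable resources.

We first review the special cases without precedence constraints. \citet{bko} prove that $1|nr=1,a_j=1|\sum C_j$ is strongly NP-hard, and that the shortest-first order has ratio $3/2$ for it. \citet{gk19} obtain ratio 2 when $p_j=a_j=w_j$. For $p_j=1$ and $a_j=w_j$, \citet{gk20} give a list scheduling algorithm whose ratio is shown to be 2 by \citet{hm21}. For $a_j=w_j$ and arbitrary processing times, the ratio 3 of \citet{hm22} is the best published guarantee that we know. Our algorithm lowers it for a larger class of instances, although with a much larger running time. For arbitrary weights, \citet{kis} gives an FPTAS when $q=2$, and \citet{bko} give a PTAS when all processing times are zero.

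The special case without a resource is $1|prec|\sum w_jC_j$. \citet{hall} give an LP-based 2-approximation algorithm for it. \citet{cm} and \citet{mqw} show that every feasible order consistent with the decomposition of \citet{sidney} has ratio 2. \citet{bk} prove that smaller constant ratios are NP-hard to achieve under a variant of the Unique Games Conjecture, which we call the \emph{Bansal--Khot hypothesis}. This variant asks in addition for an expansion property of the no-instances. We therefore keep it as a hypothesis, although a proof of the original conjecture has been announced \citep{openai}. \citet{sy} obtain ratio $2+\epsilon$ in the presence of release dates. Thus, under the hypothesis, release dates leave the approximation threshold at 2, while a resource with $a_j=w_j$ moves it to $1+\sqrt2$.

Precedence constraints and a non-renewable resource are combined by \citet{crk}, who give an exact algorithm for a model without a machine constraint. We know of no earlier approximation guarantee for this combination on a single machine with total weighted completion time criterion. Our lower bounds depend on the precedence constraints and do not apply to the problem without them.

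\section{Algorithms for NR-SSP with precedence constraints}
Let $S$ be an instance with rational data. Except in Theorem~\ref{thm:general}, we have $w_j=a_j$ for all $j$. The cost of a schedule $\xC=(C_1,\dots,C_n)$ is
\[
 f_S(\xC)=\sum_{j\in N}a_jC_j,
\]
and $\xC^*$ denotes an optimal schedule. For $X\subseteq N$ we write $a(X)=\sum_{j\in X}a_j$, and similarly for other job data. A set of jobs is \emph{initial} if it contains all predecessors of its members.

\begin{defi}[\citealp{sidney}]\label{def:sidney}
Let $N_0=\emptyset$. For $k=1,2,\dots$, let $B_k$ maximize $a(B)/p(B)$ over the nonempty initial sets $B$ of the order induced on $N\setminus N_{k-1}$, and let $N_k=N_{k-1}\cup B_k$. Stop when $N_K=N$. The sets $B_1,\dots,B_K$ are called blocks, and we write $\rho_k=a(B_k)/p(B_k)$.
\end{defi}

The blocks can be computed in polynomial time \citep{cm,mqw}. Since $B_k\cup B_{k+1}$ is a candidate at stage $k$, we have $\rho_1\ge\dots\ge\rho_K>0$. The following assumptions lose no generality.

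\begin{asum}\label{asum:scale}
$b(u_q)\ge a(N)$, and $p_j\ge1$ for any $j\in N$.
\end{asum}

\begin{asum}\label{asum:order}
The jobs are numbered block by block in the order $B_1,\dots,B_K$, and $i\prec j$ implies $i<j$.
\end{asum}

We propose two algorithms. Algorithm~\ref{alg:release} assigns an artificial release time to every job, so that any schedule respecting these times satisfies \eqref{eq:balance}. Algorithm~\ref{alg:list} then performs list scheduling with the list $1,2,\dots,n$.

Algorithm~\ref{alg:release} needs some notation. Let $1/\epsilon$ be a positive integer, and put
\[
 M=\epsilon^{-2},\qquad D=\epsilon^{-5},\qquad t_i=(1+\epsilon)^i .
\]
Let $I$ be the least positive integer with $t_I\ge u_q+p(N)$. An optimal schedule has no idle time between $u_q$ and its end, so $1\le C_j^*\le t_I$ for all $j$. For an \emph{offset} $\xi\in\{0,\dots,M-1\}$, let
\begin{gather*}
 \Gamma=\{i\in\{1,\dots,I-1\}\mid i\equiv\xi \pmod M\},\\
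 \omega_i=\begin{cases}(\epsilon+7)t_i& \mbox{if } i\in\Gamma,\\ \epsilon t_i& \mbox{otherwise.}\end{cases}
\end{gather*}
Cutting $0,1,\dots,I-1$ in front of every element of $\Gamma$ gives intervals of at most $M$ indices, which we call \emph{periods}.

Each period $\Pi$ has its own linear program on the whole job set. The variable $z_{ji}\in[0,1]$, for $j\in N$ and $i\in\Pi$, is the fraction of job $j$ completed by time $t_i$. The unfinished weight is $A_i=\sum_{j\in N}a_j(1-z_{ji})$. The program $\LP_1(\Pi)$ is
\begin{alignat*}{2}
 \mbox{minimize}\quad&\textstyle\sum_{i\in\Pi}\omega_iA_i\\
 \mbox{subject to}\quad&z_{ji}\le z_{j,i+1}&\quad&(j\in N,\ i,i+1\in\Pi),\\
 &z_{ji}\ge z_{j'i}&&(j\prec j',\ i\in\Pi),\\
 &\textstyle\sum_jp_jz_{ji}\le t_i,\quad \sum_ja_jz_{ji}\le b(t_i)&&(i\in\Pi).
\end{alignat*}
A \emph{guess} for $\Pi$ consists of sets $L_i,H_i\subseteq N$ with $|L_i|\le1/\epsilon$ and $|H_i|\le D$ for each $i\in\Pi$. It adds the following equations to $\LP_1(\Pi)$.
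\begin{itemize}
\item[(G1)] If $p_j>\epsilon t_i$, then $z_{ji}=1$ for $j\in L_i$ and $z_{ji}=0$ for $j\notin L_i$.
\item[(G2)] If $j\in H_i$, then $z_{ji}=0$. If $j\notin H_i$, and either $|H_i|<D$ or $a_j>\min_{h\in H_i}a_h$, then $z_{ji}=1$.
\end{itemize}
Every feasible solution under any guess has the property
\begin{equation}\label{eq:small}
 0<z_{ji}<1\quad\Longrightarrow\quad p_j\le\epsilon t_i\ \mbox{ and }\ a_j\le A_i/D.
\end{equation}
For the second inequality, note that (G2) forces $|H_i|=D$ and $Da_j\le a(H_i)\le A_i$.

Given such a solution, a second program moves resource toward the front of the list. It has variables $\tilde z_{ji}\in[0,1]$ and no precedence constraints. The program $\LP_2(\Pi)$ is
\begin{alignat*}{2}
 \mbox{maximize}\quad&\textstyle\sum_{i\in\Pi}\sum_{j\in N}(n-j)a_j\tilde z_{ji}\\
 \mbox{subject to}\quad&\tilde z_{ji}\le\tilde z_{j,i+1}&\quad&(j\in N,\ i,i+1\in\Pi),\\
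 &\tilde z_{ji}=z_{ji}&&(\mbox{whenever } z_{ji}\in\{0,1\}),\\
 &\textstyle\sum_{j\le l}a_j\tilde z_{ji}\ge\sum_{j\le l}a_jz_{ji}&&(l\in N,\ i\in\Pi),\\
 &\textstyle\sum_{j\in N}a_j\tilde z_{ji}=\sum_{j\in N}a_jz_{ji}&&(i\in\Pi).
\end{alignat*}
It is feasible, since we may take $\tilde z_{ji}=z_{ji}$. This step is where proportionality matters: the last equation preserves both the consumption and the completed weight.

\begin{algorithm}[H]
\caption{An algorithm for assigning release times}
\label{alg:release}
\begin{algorithmic}[1]
\Require an instance $S$ and $\epsilon$
\Ensure $\xr=(r_1,\dots,r_n)$
\For{each offset $\xi$ and each of its periods $\Pi$}
\State Solve $\LP_1(\Pi)$ under every guess and keep a best solution.
\EndFor
\State Fix an offset whose solutions minimize $\sum_{i=0}^{I-1}\omega_iA_i$.
\For{each period $\Pi$ of this offset}
\State Solve $\LP_2(\Pi)$ and set $F_i\gets\{j\mid\tilde z_{ji}=1\}$ for $i\in\Pi$.
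\EndFor
\State $G_h\gets\{j\in F_h\mid z_{jh}\ge3/4\}$ for $h\in\Gamma$
\State $E_i\gets F_i\cap\bigcap_{h\in\Gamma,\,h>i}G_h$ for $0\le i<I$, and $E_I\gets N$
\State $r_j\gets\min\{t_i\mid j\in E_i\}$ for $j\in N$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{A list scheduling algorithm with release times}
\label{alg:list}
\begin{algorithmic}[1]
\Require an instance $S$ and $\xr=(r_1,\dots,r_n)$
\Ensure a schedule $\xC^{\xr}=(C_1,\dots,C_n)$
\State $t\gets0$, $U\gets N$
\While{$U\ne\emptyset$}
\State $t\gets\max\{t,\min_{i\in U}r_i\}$
\State $j\gets\min\{i\in U\mid r_i\le t\}$
\State $C_j\gets t+p_j$, $t\gets C_j$, $U\gets U\setminus\{j\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

Several ingredients come from earlier work. Linear programs on a geometric time grid appear in \citet{hall}. Shifted periods and the guessing of long jobs follow \citet{sy}, who also use the rule of Algorithm~\ref{alg:list}, with a different list. For zero processing times, \citet{bko} guess heavy jobs, and they combine separately computed solutions by giving each job the latest time assigned to it. What we add is the rounding by $\LP_2$ and the analysis of the list in Theorem~\ref{thm:list} below.

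\section{Main results for Algorithms \ref{alg:release} and \ref{alg:list}}
We write $c=1+\sqrt2$. This section states the results, and the following sections prove them.

\begin{thm}\label{thm:main}
Let $S$ be any instance of $1|nr=1,prec,a_j=w_j|\sum w_jC_j$, and let $\xr$ be the output of Algorithm~\ref{alg:release}. Then $\xC^{\xr}$ is feasible and
\[
 f_S(\xC^{\xr})\le(1+\sqrt2)(1+\epsilon)^3(1+7\epsilon)f_S(\xC^*).
\]
For fixed $\epsilon$, both algorithms run in polynomial time.
\end{thm}

\begin{thm}\label{thm:unit}
If $a_j=w_j=1$ for all $j$, then processing the jobs in the order of Assumption~\ref{asum:order}, each as early as possible, costs at most $(1+\sqrt2)f_S(\xC^*)$.
\end{thm}

\begin{thm}\label{thm:lower}
Under the Bansal--Khot hypothesis, it is NP-hard to approximate $1|nr=1,prec,a_j=1,q=2|\sum C_j$ within any constant ratio smaller than $1+\sqrt2$.
\end{thm}

\begin{thm}\label{thm:general}
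Under the Bansal--Khot hypothesis, it is NP-hard to approximate $1|nr=1,prec,q=2|\sum w_jC_j$ with arbitrary weights within any constant ratio.
\end{thm}

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the approximation threshold under the hypothesis. Theorem~\ref{thm:unit} shows that a plain list attains it for unit requirements. Theorem~\ref{thm:general} shows that proportionality cannot simply be dropped.

The constant has a simple origin. Consider one block of total weight 1 and total length 1. If a shortage stalls the list for a time $\beta\le1$, the list may cost $1+\beta$. A better order can work during the shortage and cost only $\int_0^1\max\{\beta,s\}\,ds=(1+\beta^2)/2$. The quotient is largest at $\beta=\sqrt2-1$, where it equals $1+\sqrt2$.

We derive Theorems~\ref{thm:main} and~\ref{thm:unit} from two further theorems, which use the following notions. All step functions are right-continuous and have finitely many steps.

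\begin{defi}\label{def:frac}
A \emph{fractional schedule} $\xz$ consists of nondecreasing step functions $z_j:[0,\infty)\to[0,1]$, $j\in N$, that reach the value 1 and satisfy
\[
 \sum_{j\in N}p_jz_j(t)\le t\quad\mbox{and}\quad z_i(t)\ge z_j(t)\ \ (i\prec j)\quad\mbox{for any } t\ge0.
\]
\end{defi}

\begin{defi}\label{def:cert}
Let $\xr\ge\bm0$ and $\epsilon\ge0$. An \emph{$\epsilon$-certificate} for $\xr$ is a pair $(\xz,\eta)$ of a fractional schedule and a step function $\eta\ge0$ of bounded support, such that the following conditions hold.
\begin{itemize}
\item[(i)] For any $t\ge0$, the set $\{j\mid r_j\le t\}$ is initial and has weight at most $b(t)$.
\item[(ii)] For any $t\ge0$ and $l\in N$,
\[
 \sum_{j\le l:\,r_j>t}a_j\le\sum_{j\le l}a_j(1-z_j(t))+\eta(t).
\]
\item[(iii)] If $r_j<r_i$ for some $i<j$, then $p_j\le\epsilon r_j$ or $z_j(r_j)\ge3/4$.
\end{itemize}
Its value is
\[
 g(\xz,\eta)=\int_0^\infty\Bigl(\sum_{j\in N}a_j(1-z_j(t))+\eta(t)\Bigr)dt.
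\]
\end{defi}

Condition (ii) compares the released jobs with $\xz$ only through the weights of prefixes of the list. An individual job may be released much later than $\xz$ completes it. Condition (iii) restricts the jobs that can get in the way of a job with a smaller number.

\begin{thm}\label{thm:list}
If $\xr$ has an $\epsilon$-certificate $(\xz,\eta)$, then $\xC^{\xr}$ is feasible and
$f_S(\xC^{\xr})\le c(1+\epsilon)g(\xz,\eta)$.
\end{thm}

\begin{thm}\label{thm:release}
The output $\xr$ of Algorithm~\ref{alg:release} has an $\epsilon$-certificate $(\xz,\eta)$ with
$g(\xz,\eta)\le(1+\epsilon)^2(1+7\epsilon)f_S(\xC^*)$.
\end{thm}

\section{Proof of Theorem \ref{thm:list}}
In this section, we fix $\xr$ and an $\epsilon$-certificate $(\xz,\eta)$, and write $C_j$ for the completion times in $\xC^{\xr}$. For $j\in B_k$ let $\hat p_j=a_j/\rho_k$. Put $\rho_{K+1}=0$, $\gamma_k=\rho_k-\rho_{k+1}\ge0$, and $P_k=p(N_k)$. Then
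\begin{equation}\label{eq:layers}
 \hat p(N_k)=P_k\quad\mbox{and}\quad a_j=\sum_{k:j\in N_k}\gamma_k\hat p_j .
\end{equation}

We turn $\xz$ into a preemptive \emph{reference schedule}. Starting at time 0, it goes through the jumps of the functions $z_j$ in chronological order, without idle time. For a jump of $z_j$ of height $d$, it processes job $j$ for a time $p_jd$. The jumps up to time $t$ require a total time $\sum_jp_jz_j(t)\le t$. Hence every job $j$ has received at least $p_jz_j(t)$ units of processing by time $t$. Let $R_k(t)$ be the time that the reference schedule spends on $N_k$ after $t$.

\begin{lem}\label{lem:rest}
$R_k(t)\le\sum_{j\in N_k}\hat p_j(1-z_j(t))$ for any $k$ and $t\ge0$.
\end{lem}
\begin{proof}
Let $X$ be an initial set. For each $l$, the set $X\cap B_l$ is initial in $N\setminus N_{l-1}$, so Definition~\ref{def:sidney} gives $\hat p(X\cap B_l)\le p(X\cap B_l)$. Summing over $l\le k$ and using \eqref{eq:layers}, we get $p(N_k\setminus X)\le\hat p(N_k\setminus X)$. We apply this to the initial sets $X=\{j\mid z_j(t)\ge\alpha\}$ and integrate over $\alpha\in(0,1]$. This gives the second inequality in
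\[
 R_k(t)\le\sum_{j\in N_k}p_j(1-z_j(t))\le\sum_{j\in N_k}\hat p_j(1-z_j(t)).\qedhere
\]
\end{proof}

Call a job $j$ \emph{short} if $p_j\le\epsilon r_j$, and \emph{long} otherwise. We define two sets of times.
\begin{itemize}
\item $\mX_k$: the schedule $\xC^{\xr}$ is idle or processes a short job outside $N_k$.
\item $\mY_k$: the reference schedule does not process a job of $N_k$.
\end{itemize}
We write $|\cdot|$ for the length of a set of times and $\ind$ for indicator functions. Let
\[
 \mu_k(t)=\begin{cases}c& \mbox{if } t\in\mX_k,\\ c-1& \mbox{if } t\in\mY_k\setminus\mX_k,\\ 0&\mbox{otherwise,}\end{cases}
 \qquad
 \Psi_k=\int_0^\infty(c-\mu_k(t))R_k(t)\,dt .
\]
Both $\mX_k$ and $\mY_k$ shrink as $k$ grows. Therefore
\begin{equation}\label{eq:mono}
 c\ge\mu_1(t)\ge\mu_2(t)\ge\dots\ge\mu_K(t)\ge0 .
\end{equation}

\begin{lem}\label{lem:job}
For any $k$ and any $j\in N_k$,
\[
 C_j\le\int_0^{r_j}\mu_k(t)\,dt+\frac{\Psi_k}{P_k}+c\epsilon r_j .
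\]
\end{lem}
\begin{proof}
We omit the index $k$ from $\mX,\mY,\mu,\Psi,P$, and $R$. Let $T=[0,C_j)$ and
\[
 x=|(T\cap\mX)\setminus\mY|,\quad y=|(T\cap\mY)\setminus\mX|,\quad s=|T\setminus(\mX\cup\mY)|,\quad e=R(C_j).
\]
Within $T$, suppose that $\xC^{\xr}$ spends a time $m$ on $N_k$ and a time $\ell$ on long jobs outside $N_k$. The reference schedule spends a time $|T\setminus\mY|=x+s$ on $N_k$ within $T$. Thus
\begin{equation}\label{eq:count}
 C_j=m+\ell+|T\cap\mX|,\qquad P=x+s+e,\qquad m\le\min\{P,\,s+y\}.
\end{equation}

During $[r_j,C_j)$, Algorithm~\ref{alg:list} is never idle and starts only jobs numbered at most $j$, all of which lie in $N_k$. Hence any job $i\notin N_k$ processed in $T$ starts before $r_j$. It satisfies $i>j$ and $r_i<r_j$. At most one such job extends beyond $r_j$, so
\[
 |[r_j,C_j)\cap\mX|\le\epsilon r_j .
\]
If such a job $i$ is long, then $z_i(r_j)\ge z_i(r_i)\ge3/4$ by Definition~\ref{def:cert}-(iii). The reference schedule therefore spends at least $3p_i/4$ on it before $r_j$. Since $4/3<\sqrt2=c-1$, we obtain
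\[
 \ell\le(c-1)\,|[0,r_j)\cap\mY| .
\]
We have $\mu=\ind_{\mX}+(c-1)\ind_{\mX\setminus\mY}+(c-1)\ind_{\mY}$. The last two inequalities thus yield
\[
 \int_0^{r_j}\mu(t)\,dt\ge|T\cap\mX|+(c-1)x-c\epsilon r_j+\ell .
\]
By the first equation of \eqref{eq:count}, it remains to prove that
\begin{equation}\label{eq:goal}
 \Psi-mP+(c-1)xP\ge0 .
\end{equation}

For $t\in T$ we have $R(t)\ge e+|[t,C_j)\setminus(\mX\cup\mY)|$. The factor $c-\mu$ equals $c$ outside $\mX\cup\mY$, and equals 1 on $\mY\setminus\mX$. Integrating over $T$ and using $s+y\ge m$, we get
\[
 \Psi\ge c\Bigl(se+\frac{s^2}2\Bigr)+ye\ge\frac c2s^2+(c-1)se+me .
\]
Moreover $mP-me=m(x+s)\le P(x+s)$ by \eqref{eq:count}. Hence the left side of \eqref{eq:goal} is at least
\begin{align*}
 &\frac c2s^2+(c-1)se+\bigl((c-2)x-s\bigr)(x+s+e)\\
 &\quad=(c-2)x^2+(c-3)xs+\frac{c-2}2s^2+(c-2)e(x+s)\\
 &\quad=(\sqrt2-1)\Bigl[\Bigl(x-\frac s{\sqrt2}\Bigr)^2+e(x+s)\Bigr]\ge0 .\qedhere
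\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
No job starts before its release time, so Definition~\ref{def:cert}-(i) implies \eqref{eq:balance}. If $i\prec j$, then $i<j$ and $r_i\le r_j$, so Algorithm~\ref{alg:list} processes $i$ before $j$. Thus $\xC^{\xr}$ is feasible.

Define
\[
 \theta_j(t)=\frac{\sum_{k:j\in N_k}\gamma_k\mu_k(t)}{\sum_{k:j\in N_k}\gamma_k},
 \qquad
 d_j(t)=a_j\bigl(\ind[r_j>t]-(1-z_j(t))\bigr).
\]
We multiply the inequality of Lemma~\ref{lem:job} by $\gamma_k\hat p_j$, and sum over all $k$ and $j\in N_k$. From \eqref{eq:layers} and Lemma~\ref{lem:rest},
\begin{align*}
 &f_S(\xC^{\xr})-c\epsilon\sum_ja_jr_j\\
 &\quad\le\int_0^\infty\sum_k\sum_{j\in N_k}\gamma_k\hat p_j
 \Bigl(\mu_k(t)\ind[r_j>t]+(c-\mu_k(t))(1-z_j(t))\Bigr)dt\\
 &\quad=\int_0^\infty\Bigl(c\sum_ja_j(1-z_j(t))+\sum_j\theta_j(t)d_j(t)\Bigr)dt .
\end{align*}
Each $\theta_j(t)$ is a weighted average of a tail of the sequence \eqref{eq:mono}. Increasing $j$ can only remove the largest terms from this average. Hence $c\ge\theta_1(t)\ge\dots\ge\theta_n(t)\ge0$. With $\theta_{n+1}=0$, summation by parts and Definition~\ref{def:cert}-(ii) give
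\[
 \sum_j\theta_j(t)d_j(t)=\sum_{l=1}^n\bigl(\theta_l(t)-\theta_{l+1}(t)\bigr)\sum_{j\le l}d_j(t)\le c\,\eta(t).
\]
Therefore $f_S(\xC^{\xr})\le c\,g(\xz,\eta)+c\epsilon\sum_ja_jr_j$. Finally, integrating Definition~\ref{def:cert}-(ii) with $l=n$ gives $\sum_ja_jr_j\le g(\xz,\eta)$.
\end{proof}

\section{Proof of Theorem \ref{thm:release}}
In this section, all quantities of Algorithm~\ref{alg:release} refer to the offset that it fixes, unless stated otherwise. The first lemma bounds the values of the programs $\LP_1$. The second shows that $\LP_2$ produces initial sets and loses little weight.

\begin{lem}\label{lem:value}
For every period of every offset, $\LP_1$ is feasible under some guess. The solutions chosen by Algorithm~\ref{alg:release} satisfy
\[
 a(N)+\sum_{i=0}^{I-1}\omega_iA_i\le(1+\epsilon)(1+7\epsilon)f_S(\xC^*).
\]
\end{lem}
\begin{proof}
Let $z^*_{ji}=\ind[C_j^*\le t_i]$ and $A_i^*=\sum_ja_j(1-z^*_{ji})$. These values satisfy the constraints of $\LP_1$. Let $L_i$ be the set of jobs with $p_j>\epsilon t_i$ and $C^*_j\le t_i$; there are fewer than $1/\epsilon$ of them. Let $H_i$ consist of $D$ heaviest jobs with $C_j^*>t_i$, or of all such jobs if there are fewer than $D$. Then (G1) and (G2) hold.

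For each offset, the total value of the solutions kept is therefore at most $\sum_i\omega_iA_i^*$. An index $i$ belongs to $\Gamma$ for at most one of the $M$ offsets. Hence the total value for the best offset is at most
\[
 \sum_{i=0}^{I-1}\Bigl(\epsilon+\frac7M\Bigr)t_iA_i^*=(1+7\epsilon)\sum_{i=0}^{I-1}\epsilon t_iA_i^* .
\]
Since $\epsilon t_i=t_{i+1}-t_i$, the number $1+\sum_{i:t_i<C_j^*}\epsilon t_i$ is the first grid point that is at least $C_j^*$. It is at most $(1+\epsilon)C^*_j$. Multiplying by $a_j$ and summing gives $a(N)+\sum_i\epsilon t_iA_i^*\le(1+\epsilon)f_S(\xC^*)$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:round}
For any period $\Pi$, the sets $F_i$, $i\in\Pi$, are initial and nondecreasing in $i$. For any $i\in\Pi$,
\begin{itemize}
\item[(a)] $a(F_i)\le b(t_i)$,
\item[(b)] $z_{ji}>0$ for any $j\in F_i$,
\item[(c)] $a(\{1,\dots,l\}\setminus F_i)\le\sum_{j\le l}a_j(1-z_{ji})+\epsilon A_i$ for any $l\in N$.
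\end{itemize}
\end{lem}
\begin{proof}
Monotonicity, (a), and (b) follow directly from the constraints of the two programs.

We say that $j$ is \emph{ahead of} $j'$ if $j<j'$ and, for every $i\in\Pi$,
\[
 z_{j'i}>0\Rightarrow z_{ji}>0\qquad\mbox{and}\qquad z_{ji}<1\Rightarrow z_{j'i}<1 .
\]
We claim that in this case there is no $i\in\Pi$ with
\begin{equation}\label{eq:cross}
 \tilde z_{ji}<1\quad\mbox{and}\quad\tilde z_{j'i}>0 .
\end{equation}
Suppose otherwise. The indices satisfying \eqref{eq:cross} form an interval. It runs from the first index with $\tilde z_{j'i}>0$ to the last index with $\tilde z_{ji}<1$. On this interval we have $z_{ji}<1$ and $z_{j'i}>0$. Since $j$ is ahead of $j'$, both values lie strictly between 0 and 1, so $\LP_2$ does not fix the corresponding variables.

Throughout the interval, add $\delta/a_j$ to $\tilde z_{ji}$ and subtract $\delta/a_{j'}$ from $\tilde z_{j'i}$. For small $\delta>0$ both sequences stay in $[0,1]$. They also stay nondecreasing, because $\tilde z_{ji}=1$ after the interval and $\tilde z_{j'i}=0$ before it. For $i$ in the interval, the sum $\sum_{h\le l}a_h\tilde z_{hi}$ increases if $j\le l<j'$ and is unchanged otherwise. The new solution is feasible and has a larger objective value. This contradiction proves the claim.

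If $j\prec j'$, then $j$ is ahead of $j'$. By the claim, $j'\in F_i$ implies $j\in F_i$. Hence $F_i$ is initial.

To prove (c), call $\{i\in\Pi\mid0<z_{ji}<1\}$ the \emph{window} of $j$. A nonempty window is an interval, with $z_{ji}=0$ before it and $z_{ji}=1$ after it. If two jobs have the same nonempty window, the one with the smaller number is thus ahead of the other. Now fix $i$ and consider the jobs with $0<\tilde z_{ji}<1$. Their windows contain $i$, and the claim shows that these windows are distinct. So there are at most $M^2$ such jobs. By \eqref{eq:small}, their total weight is at most $M^2A_i/D=\epsilon A_i$. Consequently
\[
 a(\{1,\dots,l\}\setminus F_i)\le\sum_{j\le l}a_j(1-\tilde z_{ji})+\epsilon A_i\le\sum_{j\le l}a_j(1-z_{ji})+\epsilon A_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:release}]
Let $\bar A_i=\sum_{h\in\Gamma,\,h>i}A_h$. For $0\le i<I$ and $t\in[t_i,t_{i+1})$, define
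\[
 z_j(t)=\min\bigl(\{z_{ji}\}\cup\{z_{jh}\mid h\in\Gamma,\ h>i\}\bigr),\qquad
 \eta(t)=\epsilon A_i+6\bar A_i .
\]
Set $z_j(t)=0$ for $t<1$ and $z_j(t)=1$ for $t\ge t_I$. Set $\eta(t)=0$ in both of these ranges.

We first check that $z_j(t_i)\le z_j(t_{i+1})$ and $E_i\subseteq E_{i+1}$. This is trivial for $i+1=I$. If $i$ and $i+1$ lie in the same period, it follows from $z_{ji}\le z_{j,i+1}$ and $F_i\subseteq F_{i+1}$. Otherwise $i+1\in\Gamma$. Then every term of the minimum for $i+1$ also occurs in the minimum for $i$, and the inclusion follows from $G_{i+1}\subseteq F_{i+1}$. The other conditions of Definition~\ref{def:frac} are inherited from $\LP_1$ and from $t_I\ge p(N)$. Thus $\xz$ is a fractional schedule. Moreover, the set $\{j\mid r_j\le t\}$ is empty for $t<1$, equals $E_i$ for $t\in[t_i,t_{i+1})$, and equals $N$ for $t\ge t_I$.

Next we verify the three conditions of Definition~\ref{def:cert}.

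(i) The sets $F_i$ and $G_h$ are initial, and so are their intersections $E_i$. The bound on the weight follows from Lemma~\ref{lem:round}-(a) and $b(t_I)\ge a(N)$.

(ii) This is clear for $t<1$ and $t\ge t_I$. For $h\in\Gamma$, the jobs with $z_{jh}<3/4$ have total weight at most $4A_h$. Together with Lemma~\ref{lem:round}-(c) for $l=n$, this gives
\[
 a(N\setminus G_h)\le(1+\epsilon)A_h+4A_h\le6A_h .
\]
For $t\in[t_i,t_{i+1})$ we have $z_j(t)\le z_{ji}$, and therefore
\begin{align*}
 a(\{1,\dots,l\}\setminus E_i)&\le\sum_{j\le l}a_j(1-z_{ji})+\epsilon A_i+6\bar A_i\\
 &\le\sum_{j\le l}a_j(1-z_j(t))+\eta(t).
\end{align*}

(iii) Let $r_j=t_i$ and $p_j>\epsilon t_i$. If $i=I$, then $z_j(r_j)=1$. Otherwise $j\in F_i$, so $z_{ji}=1$ by Lemma~\ref{lem:round}-(b) and \eqref{eq:small}. Also $j\in G_h$ for every $h\in\Gamma$ with $h>i$. Hence $z_j(r_j)\ge3/4$.

It remains to bound the value. On $[t_i,t_{i+1})$ we have $\sum_ja_j(1-z_j(t))\le A_i+\bar A_i$. Since $\sum_{i<h}\epsilon t_i\le t_h$, we obtain
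\begin{align*}
 g(\xz,\eta)&\le a(N)+\sum_{i=0}^{I-1}\epsilon t_i\bigl((1+\epsilon)A_i+7\bar A_i\bigr)\\
 &\le a(N)+(1+\epsilon)\sum_{i=0}^{I-1}\epsilon t_iA_i+7\sum_{h\in\Gamma}t_hA_h\\
 &\le(1+\epsilon)\Bigl(a(N)+\sum_{i=0}^{I-1}\omega_iA_i\Bigr).
\end{align*}
Lemma~\ref{lem:value} completes the proof.
\end{proof}

\section{Proof of Theorems \ref{thm:main}, \ref{thm:unit}, \ref{thm:lower}, and \ref{thm:general}}
We begin with the two upper bounds, and then give the two reductions.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Feasibility and the bound on the cost follow from Theorems~\ref{thm:list} and~\ref{thm:release}. There are $M$ offsets, each with at most $I=O(1+\epsilon^{-1}\log(u_q+p(N)))$ periods. A period has at most $(n+1)^{M(D+1/\epsilon)}=(n+1)^{O(\epsilon^{-7})}$ guesses. Every linear program has polynomial size, so the running time is polynomial for fixed $\epsilon$.
\end{proof}

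\begin{proof}[Proof of Theorem \ref{thm:unit}]
Let $r_j=\min\{t\ge0\mid b(t)\ge j\}$. Since $r_1\le\dots\le r_n$, the schedule in the theorem is $\xC^{\xr}$. We show that $z_j(t)=\ind[C_j^*\le t]$ and $\eta=0$ form a $0$-certificate. Condition (i) is clear, and condition (iii) is vacuous. Suppose that $\xC^*$ completes $m$ jobs by time $t$. Then $b(t)\ge m$, so the jobs $1,\dots,m$ are released by $t$. The left side of (ii) is thus at most $\max\{l-m,0\}$, and the right side is at least this number. The certificate has value $f_S(\xC^*)$, and Theorem~\ref{thm:list} applies with $\epsilon=0$.
\end{proof}

The lower bounds use the Bansal--Khot hypothesis only through the following result. It is due to \citet[Section 7.2]{bk}, and is stated in this form by \citet[Theorem 4]{bn}, whose Hypothesis 3 is the hypothesis in question.

\begin{lem}[Bansal and Khot]\label{lem:bk}
Assume the Bansal--Khot hypothesis. For any $\zeta,\delta>0$ and any positive integer $Q$, it is NP-hard to distinguish the following cases for a bipartite graph with sides $V$ and $W$, where $|V|=|W|=\nu$.
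\begin{itemize}
\item[] \emph{Yes:} There are partitions $V_0,\dots,V_{Q-1}$ of $V$ and $W_0,\dots,W_{Q-1}$ of $W$ into classes of size at least $(1-\zeta)\nu/Q$, such that all neighbors of $W_i$ lie in $V_0\cup\dots\cup V_i$ for each $i$.
\item[] \emph{No:} Any subset of $V$ and any subset of $W$, both of size at least $\delta\nu$, are joined by an edge.
\end{itemize}
\end{lem}

In both reductions we take $Q\ge4$, $\zeta=1/Q$, and $\delta=1/(2Q)$. We may assume $\nu\ge4Q$, since smaller graphs can be examined directly. In the yes case, the bound on the class sizes gives
\begin{equation}\label{eq:classes}
 |V_0\cup\dots\cup V_i|\le\frac{(i+2)\nu}Q,\qquad |W_{Q-1}|\le\frac{2\nu}Q .
\end{equation}
It also gives $|V_{Q-1}|\ge3\nu/(4Q)\ge\delta\nu+1$, that is,
\begin{equation}\label{eq:stock}
 |V\setminus V_{Q-1}|+1\le(1-\delta)\nu .
\end{equation}

The first reduction uses the graph twice. One copy hides which jobs can be processed during a shortage, and the other hides a good order of these jobs. Indexing the jobs between the two copies by pairs of vertices keeps the two choices independent.

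\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a rational $\beta\in(1/4,1/2)$. The instance has three layers of jobs, all with weight and requirement 1.
\begin{itemize}
\item Each $v\in V$ has $\nu^2$ \emph{first jobs} of length $\nu^{-5}$.
\item Each pair $(v,w)\in V\times W$ is a \emph{middle job} of length $\nu^{-2}$.
\item Each $w\in W$ has $\nu^3$ \emph{last jobs} of length $\nu^{-5}$.
\end{itemize}
The middle job $(v,w)$ succeeds the first jobs of all neighbors of $w$, and precedes the last jobs of all neighbors of $v$. We take the transitive closure of these relations. An amount $(1-\delta)\nu^3$ is supplied at time 0, and the rest at time $\beta$. The middle jobs have total length 1, and the other jobs have total length at most $2/\nu$.

Consider any feasible schedule in the no case. At least $\delta\nu^3$ first jobs do not start before $\beta$, and they belong to at least $\delta\nu$ vertices of $V$. Hence fewer than $\delta\nu$ vertices $w$ occur in a middle job that starts before $\beta$. These middle jobs have total length less than $\delta$. At time $\beta+1-2\delta$, the unfinished middle jobs therefore have total length at least $\delta$, and at least $\delta\nu$ vertices $v$ occur in them. Consequently fewer than $\delta\nu$ vertices of $W$ have a last job that has started by this time. We obtain
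\begin{equation}\label{eq:no}
 f_S(\xC^*)\ge(1-\delta)(1+\beta-2\delta)\nu^4 .
\end{equation}

In the yes case, we say that $(v,w)$ has class $i$ if $v\in V_i$, and that it is \emph{eligible} if $w\notin W_{Q-1}$. We construct a schedule in two phases.
\begin{enumerate}
\item From time 0, process the first jobs of $V\setminus V_{Q-1}$. Then process the eligible middle jobs in nondecreasing order of class, until the next one would end after $\beta$.
\item From time $\beta$, process the remaining first jobs. Then, for $i=0,\dots,Q-1$, process the remaining middle jobs of class $i$, followed by the last jobs of $W_i$.
\end{enumerate}
The property of the partitions ensures the precedence constraints. Phase 1 consumes at most $\nu^2|V\setminus V_{Q-1}|+\nu^2$ units, which the first supply covers by \eqref{eq:stock}.

We bound the completion times of the last jobs of $W_i$ using \eqref{eq:classes}. If Phase 1 processes all eligible jobs of class at most $i$, these times are at most $\beta+2/Q+2/\nu$. Otherwise Phase 1 processes no middle job of a larger class and leaves less than $\nu^{-2}$ idle time. Then they are at most $(i+2)/Q+3/\nu$. In both cases they are at most $\max\{\beta,i/Q\}+3/Q$. In particular the schedule ends before time 2, so the first and middle jobs contribute at most $2(\nu^3+\nu^2)\le\nu^4/Q$ to the cost. Each $|W_i|/\nu$ equals $(1-\zeta)/Q$ plus a nonnegative excess, and the excesses sum to $1/Q$. Thus
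\begin{equation}\label{eq:yes}
 \frac{f_S(\xC^*)}{\nu^4}\le\frac1Q\sum_{i=0}^{Q-1}\max\Bigl\{\beta,\frac iQ\Bigr\}+\frac5Q\le\frac{1+\beta^2}2+\frac5Q .
\end{equation}

As $Q\to\infty$, the gap between \eqref{eq:no} and \eqref{eq:yes} tends to $2(1+\beta)/(1+\beta^2)$. This tends to $1+\sqrt2$ as $\beta\to\sqrt2-1$. For suitable constants $\beta$ and $Q$, an algorithm with a smaller ratio would distinguish the two cases of Lemma~\ref{lem:bk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let every vertex be a job of length $\nu^{-2}$, with $v\prec w$ for each edge $vw$. A job in $V$ has requirement $\nu$ and weight 1. A job in $W$ has requirement 1 and weight $\nu$. An amount $(1-\delta)\nu^2$ is supplied at time 0, and the rest at time 1.

In the no case, at least $\delta\nu$ jobs of $V$ do not start before time 1. Hence fewer than $\delta\nu$ jobs of $W$ start before time 1, and every feasible schedule costs at least $(1-\delta)\nu^2\ge\nu^2/2$.

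In the yes case, the jobs outside $V_{Q-1}\cup W_{Q-1}$ form an initial set. By \eqref{eq:stock}, the first supply covers this set. We can complete it by time $2/\nu$, and the other jobs by time $1+2/\nu$. By \eqref{eq:classes}, the cost is at most
\[
 \frac2\nu(\nu^2+\nu)+\nu+\frac{2\nu^2}Q\le\frac{4\nu^2}Q .
\]
The gap between the two cases is at least $Q/8$, and $Q$ is an arbitrarily large constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bansal and Khot(2009)]{bk}
N.~Bansal and S.~Khot.
Optimal long code test with one free bit.
In \emph{Proceedings of FOCS 2009}, 453--462, 2009.

\bibitem[Bazzi and Norouzi-Fard(2015)]{bn}
A.~Bazzi and A.~Norouzi-Fard.
Towards tight lower bounds for scheduling problems.
arXiv:1507.01906, 2015.

\bibitem[B\'erczi et~al.(2024)]{bko}
K.~B\'erczi, T.~Kir\'aly, and S.~Omlor.
Scheduling with non-renewable resources: minimizing the sum of completion times.
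\emph{Journal of Scheduling}, 27(2):151--164, 2024. See also arXiv:1911.12138.

\bibitem[Carlier and Rinnooy~Kan(1982)]{crk}
J.~Carlier and A.~H.~G. Rinnooy~Kan.
Scheduling subject to nonrenewable-resource constraints.
\emph{Operations Research Letters}, 1:52--55, 1982.

\bibitem[Chekuri and Motwani(1999)]{cm}
C.~Chekuri and R.~Motwani.
Precedence constrained scheduling to minimize sum of weighted completion times on a single machine.
\emph{Discrete Applied Mathematics}, 98:29--38, 1999.

\bibitem[Graham et~al.(1979)]{graham}
R.~L. Graham, E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy~Kan.
Optimization and approximation in deterministic sequencing and scheduling: a survey.
\emph{Annals of Discrete Mathematics}, 5:287--326, 1979.

\bibitem[Gy\"orgyi and Kis(2019)]{gk19}
P.~Gy\"orgyi and T.~Kis.
Minimizing total weighted completion time on a single machine subject to non-renewable resource constraints.
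\emph{Journal of Scheduling}, 22:623--634, 2019.

\bibitem[Gy\"orgyi and Kis(2020)]{gk20}
P.~Gy\"orgyi and T.~Kis.
New complexity and approximability results for minimizing the total weighted completion time on a single machine subject to non-renewable resource constraints.
arXiv:2004.00972, 2020.

\bibitem[Hall et~al.(1997)]{hall}
L.~A. Hall, A.~S. Schulz, D.~B. Shmoys, and J.~Wein.
Scheduling to minimize average completion time: off-line and on-line approximation algorithms.
\emph{Mathematics of Operations Research}, 22:513--544, 1997.

\bibitem[Hashimoto and Mizuno(2021)]{hm21}
S.~Hashimoto and S.~Mizuno.
A tight approximation ratio of a list scheduling algorithm for a single-machine scheduling problem with a non-renewable resource.
\emph{Journal of Scheduling}, 24:259--267, 2021.

\bibitem[Hashimoto and Mizuno(2022)]{hm22}
S.~Hashimoto and S.~Mizuno.
A 3-approximation list scheduling algorithm for a single-machine scheduling problem with a non-renewable resource and total weighted completion time criterion.
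\emph{Journal of the Operations Research Society of Japan}, 65(4):151--171, 2022. See also arXiv:2105.04735.

\bibitem[Kis(2015)]{kis}
T.~Kis.
Approximability of total weighted completion time with resource consuming jobs.
\emph{Operations Research Letters}, 43:595--598, 2015.

\bibitem[Margot et~al.(2003)]{mqw}
F.~Margot, M.~Queyranne, and Y.~Wang.
Decompositions, network flows, and a precedence constrained single-machine scheduling problem.
\emph{Operations Research}, 51:981--992, 2003.

\bibitem[OpenAI(2026)]{openai}
OpenAI.
The Unique Games Theorem.
Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Sidney(1975)]{sidney}
J.~B. Sidney.
Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs.
\emph{Operations Research}, 23:283--298, 1975.

\bibitem[Sitters and Yang(2017)]{sy}
R.~Sitters and L.~Yang.
A $(2+\epsilon)$-approximation for precedence constrained single machine scheduling with release dates and total weighted completion time objective.
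arXiv:1706.07604, 2017.

\end{thebibliography}
\end{document}
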